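# Matching the Lower Bound: Exact Gaps for Regret and Identification in Lexicographic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lexicographic bandit, $m$ objectives are ranked by priority. A known parameter $\lambda$ limits what an arm can gain on one objective relative to what it loses on earlier ones. The existing joint guarantees for regret minimization and best arm identification divide the gap on objective $j$ by $1+\lambda+\cdots+\lambda^{j-1}$, and no matching lower bound accompanies them. We determine the instance-dependent costs of both tasks with two algorithms. The first replaces the discounted gap by a closed-form gap that is never smaller. It improves the regret and sample bounds at every confidence level, by a factor that can be exponential in $m$, and it is optimal among bounds that treat each arm separately. The second samples arms already known to be suboptimal in order to refute other arms. It attains the optimal leading constant for any weighted sum of sample complexity and regrets, with a remainder that does not depend on the confidence level. Finally, we show that the two tasks conflict once $m\ge3$. For $\lambda\ge2$, the best factor within which one algorithm can be optimal for both is of order $\lambda^{2(m-2)}$.

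## 1 Introduction

A multi-armed bandit learner samples repeatedly from $K$ unknown reward distributions, and it is usually judged in one of two ways. *Regret minimization* (RM) counts the reward lost while learning (Lai and Robbins 1985). *Best arm identification* (BAI) counts the samples needed to name the best arm with confidence $1-\delta$. For scalar rewards the same gaps govern both tasks, and successive elimination is nearly optimal for both (Even-Dar et al. 2006).

Many decisions have several ranked criteria, such as safety, then efficacy, then price. Lexicographic bandits model this by consulting an objective only when all earlier ones are tied (Hüyük and Tekin 2021). Samples cannot certify an exact tie, so some structure is needed. A standard choice is the trade-off condition, Eq. (1) below, with a known parameter $\lambda$.

Under this condition, Xue et al. (2026a) treated RM and BAI together. Their main results (Theorems 3 and 4 there) follow from the fact that their algorithm LexElim-In pulls a suboptimal arm $a$ at most $\widetilde O(1/\tilde\Delta(a)^2)$ times, where
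$$\tilde\Delta(a)=\max_{j\in[m]}\frac{\Delta^j(a)}{\Lambda^j},\qquad \Lambda^j=1+\lambda+\cdots+\lambda^{j-1},$$
and $\Delta^j(a)$ is the gap on objective $j$. They left open the problem of finding lower bounds that reflect how the objectives interact. We therefore ask:

> *What do RM and BAI cost on a given lexicographic instance, and can one algorithm achieve both costs?*

Our contributions are the following.

- **A larger gap.** The algorithm **LexPair** replaces $\tilde\Delta(a)$ by a gap $g(a)\ge\tilde\Delta(a)$, for all objectives, rounds and confidence levels at once. The bounds can improve by a factor $\lambda^{2(m-2)}$. No bound that depends only on an arm's own gap vector has a better order.
- **The optimal cost.** The instance-wise complexity of BAI is governed by a still larger gap $G(a)$, which involves third arms. The algorithm **LexWitness** exploits such arms. For any weighted sum of sample complexity and regrets, it matches our lower bound with the exact leading constant, and it has a finite-confidence guarantee.
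- **The price of unifying RM and BAI.** For $m\le2$, LexPair is optimal for both tasks up to constants as $\delta\to0$. For $m\ge3$ and $\lambda\ge2$, any algorithm loses a factor of order $\lambda^{2(m-2)}$ on one of them, and LexPair loses no more.
- **The price of finding third arms.** The remainder in the BAI bound of LexWitness is unavoidable in the worst case.

The optimality statements refer to the marginal sub-Gaussian condition under which the earlier theorems are stated. If the coordinates of the noise are independent, the leading constant of LexWitness is still exact, and the other statements are tight up to a factor $m$.

| Algorithm | Sample complexity | Regret on objective $i$ | Regime |
|---|---|---|---|
| LexElim-In (Xue et al. 2026a) | $\widetilde O\big(\sum_a \tilde\Delta(a)^{-2}\big)$ | $\widetilde O\big(\sum_a [\Delta^i(a)]_+\tilde\Delta(a)^{-2}\big)$ | every $\delta$ |
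| OATS (Xue et al. 2026b) | $(1+o(1))T_*L$ | – | $\delta\to0$, independent Gaussian noise |
| LexPair (**this paper**) | $\widetilde O\big(\sum_a g(a)^{-2}\big)$ | $\widetilde O\big(\sum_a [\Delta^i(a)]_+\,g(a)^{-2}\big)$ | every $\delta$ |
| LexWitness (**this paper**) | $(1+15\eta)T_*L+\widetilde O(KqT_*/\eta^2)$ | $(1+o(1))R^i_*L$ | tuned to one chosen cost |
| **Lower bound** | $(1-o(1))T_*L$ | $(1-o(1))R_*^iL$ | every instance |

*Table 1: Sums run over suboptimal arms, $L=\log(1/\delta)$, and $\tilde\Delta\le g\le G$. The optimal constants $T_*$ and $R^i_*$ are defined in Section 4.2, and $T_*$ lies between $(2/q)\sum_aG(a)^{-2}$ and $8\sum_aG(a)^{-2}$. The number $q\in\{1,m\}$ depends on the noise model.*

## 2 Preliminaries

There are $K\ge2$ arms and $m$ objectives. A pull of arm $a$ returns a fresh draw from a distribution on $\mathbb R^m$ with mean $\mu(a)=(\mu^1(a),\dots,\mu^m(a))$. We write $\mathbf 1$ for the all-ones vector, $e_1$ for the first basis vector, and $[x]_+=\max\{x,0\}$. We consider two noise models, indexed by a norm $\|\cdot\|_p$.

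- **Model $p=\infty$.** Each centered coordinate $\xi$ satisfies $\mathbb E e^{\beta\xi}\le e^{\beta^2/2}$ for all $\beta$. The coordinates may be dependent. We set $q=1$.
- **Model $p=2$.** In addition, the coordinates are independent. We set $q=m$.

In both cases $q=\|\mathbf 1\|_p^2$. Upper bounds for $p=\infty$ also hold for $p=2$.

**Definition 1 (Lex-optimal arm).** An arm $a_*$ is lex-optimal if, for every arm $a$, the gap vector $\Delta(a)=\mu(a_*)-\mu(a)$ is zero or has a positive first nonzero coordinate.

The *trade-off condition* requires $\Delta(a)\in\mathcal C$ for every $a$, where
$$\mathcal C=\Big\{x\in\mathbb R^m:\ x^1\ge0,\quad x^i\ge-\lambda\max_{j<i}x^j\ \text{ for } 2\le i\le m\Big\}.\tag{1}$$
This is Eq. (2) of Xue et al. (2026a). An *instance* is a matrix of real means that has a unique lex-optimal arm and satisfies this condition. Performance bounds are stated for instances with means in $[0,1]$.

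An algorithm stops at a time $\tau$ and outputs an arm, which it plays from then on. It is *$\delta$-correct* if, on every instance and for all noise in the model, it stops and outputs $a_*$ with probability at least $1-\delta$. Let $N(a)$ be the number of pulls of $a$ up to time $\tau$. The regret on objective $i$ satisfies
$$R^i(t)=\sum_{s\le t}\Delta^i(a_s)\ \le\ R^i_+(t):=\sum_{s\le t}[\Delta^i(a_s)]_+ ,$$
with equality for $i=1$. We work with $R^i_+$, which is also the quantity that the earlier analysis bounds. Throughout, $L=\log(1/\delta)$.

**Definition 2 (Gaps).** For $x\in\mathbb R^m$, let
$$\phi(x)=\max\Big\{x^1,\ \max_{2\le i\le m}\frac{x^i+\lambda\min_{j<i}x^j}{1+\lambda}\Big\}.$$
For arms $a,b$, let
$$g(b,a)=\phi\big(\mu(b)-\mu(a)\big),\qquad g(a)=g(a_*,a),\qquad G(a)=\max_b g(b,a).$$
We call $b$ a *witness* against $a$ if $g(b,a)>0$.

**Lemma 1.** *The function $\phi$ is nondecreasing in each coordinate, and $\phi(x+s\mathbf 1)=\phi(x)+s$. Hence $|\phi(x)-\phi(y)|\le\|x-y\|_\infty$. Moreover, $\phi(x)\le0$ if and only if $-x\in\mathcal C$.*

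So there is no witness against $a_*$. For any other arm $a$, the gap $G(a)$ is the smallest amount that, added to all means of $a$, removes every witness against it.

**Proposition 1.** *Let $a\ne a_*$.*

1. $0<\tilde\Delta(a)\le g(a)\le G(a)\le\max_i\Delta^i(a)$.
2. *If $\Delta(a)$ has no negative coordinate, then $g(a)\ge\max_i\Delta^i(a)/(1+\lambda)$.*
3. *If $m\le2$ or $\lambda=0$, then $G(a)=g(a)$. For every $m\ge2$, we have $G(a)\le\frac{2\Lambda^m}{1+\lambda}g(a)$, which is at most $4\lambda^{m-2}g(a)$ when $\lambda\ge2$.*

## 3 Related Work

**RM.** Hüyük and Tekin (2021) studied lexicographic regret with and without prior information. Under the trade-off condition, Xue et al. (2025a) proved minimax upper and lower bounds for Lipschitz arms, and Xue et al. (2026c) treated low-rank models. Their upper bounds carry the factor $\Lambda^i$. Xue et al. (2025b) gave gap-dependent bounds under adversarial corruption. In other structured bandits, poor arms can be worth sampling for their information (Graves and Lai 1997; Lattimore and Szepesvári 2017).

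**BAI.** Our lower bounds use the change of measure of Kaufmann et al. (2016) and the allocation program of Garivier and Kaufmann (2016). The design of LexWitness follows the explore-then-verify scheme of Karnin (2016) and Chen et al. (2017). The latter also verifies with an optimized allocation and a quadratic test. Refuting an arm through its strongest opponent is a known idea in dueling bandits (Komiyama et al. 2015; Karnin 2016; Saad et al. 2026). Here the opponents arise from the trade-off condition, and each pull observes a single arm.

**RM and BAI.** For scalar rewards, the joint problem was studied by Degenne et al. (2019), Yang et al. (2024), and Qin and Russo (2024). Kanarios et al. (2024) and Wu et al. (2025) allow general sampling costs. With scalar rewards, one algorithm can be within a constant factor of both optima as $\delta\to0$. Theorem 5 shows that this fails with three ranked objectives.

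**Multi-objective bandits.** Gaps defined by distances to a convex ordering cone appear in Ararat and Tekin (2023). The cone $\mathcal C$ is not convex when $m\ge3$ and $\lambda>0$, which is why third arms matter.

Besides Xue et al. (2026a), the closest work is Xue et al. (2026b). For independent Gaussian noise and a general class of means, they prove a characteristic-time lower bound and a two-arm distance formula, and they show that their algorithm OATS is asymptotically optimal. Applied to our class, their results already give $\mathbb E\tau/L\to T_*$ for that noise, and we claim no novelty for this limit. Their characteristic time is left as an optimization problem, and their upper bound is asymptotic and does not concern regret. We evaluate it through explicit gaps, prove finite-confidence bounds, and cover regret and dependent noise.

## 4 Algorithms

Both algorithms reject an arm by exhibiting a witness against it. They differ in which arms they are willing to sample.

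### 4.1 Warm-up: LexPair

LexElim-In filters the objectives one at a time, and each tolerance absorbs the worst case of the previous one. LexPair instead tests the whole difference vector of two arms once. Its phases are the usual geometric ones (Karnin et al. 2013).

> **Algorithm 1: LexPair.** Input: $\delta,\lambda$. Start with $\mathcal A=[K]$. For $k=1,2,\dots$:
> 1. Set $\varepsilon_k=2^{-k/2}$ and $n_k=\lceil2\varepsilon_k^{-2}\log(4Kmk^2/\delta)\rceil$.
> 2. Pull the arms of $\mathcal A$ until each has $n_k$ samples. Let $\hat\mu$ be their empirical means.
> 3. Simultaneously remove every $a\in\mathcal A$ with $\max_{b\in\mathcal A}\phi(\hat\mu(b)-\hat\mu(a))>2\varepsilon_k$.
> 4. If $|\mathcal A|\le1$, output its element, or any arm if it is empty.

Define
$$\gamma(a)=64\log\frac{5Km\log_2^2\big(32/g(a)^2\big)}{\delta}.$$

**Theorem 1.** *In either noise model, with probability at least $1-\delta$, LexPair satisfies $N(a)\le\gamma(a)/g(a)^2$ for every $a\neq a_*$. On the same event, for all $i\in[m]$ and $t\ge1$,*
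$$R^i_+(t)\le\sum_{a:\,\Delta^i(a)>0}\frac{\gamma(a)\,\Delta^i(a)}{g(a)^2}.$$

**Remark 1.** Since $g\ge\tilde\Delta$, the gap factor in each summand is at most the one in Theorem 3 of Xue et al. (2026a). The logarithm of the inverse gap also becomes an iterated logarithm.

The gain can be large. Suppose that $a$ ties with $a_*$ on the first $m-1$ objectives and loses $\epsilon$ on the last. Then $\tilde\Delta(a)=\epsilon/\Lambda^m$, whereas $g(a)=\epsilon/(1+\lambda)$. The bound improves by the factor $(\Lambda^m/(1+\lambda))^2\ge\lambda^{2(m-2)}$. More generally, by Proposition 1, the exponential discount disappears for every arm that does not beat $a_*$ on any objective.

The worst-case guarantee is also retained, with a factor that adapts to the instance.

**Corollary 1.** *Let $\kappa^i=\max_{a\ne a_*}[\Delta^i(a)]_+/g(a)$ and $\gamma_t=64\log(5Km\log_2^2(32t)/\delta)$. On the event of Theorem 1,*
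$$R^i_+(t)\le2\kappa^i\sqrt{Kt\gamma_t}\qquad\text{for all } i \text{ and } t.$$
*Always $\kappa^i\le\Lambda^i$. If no gap is negative, then $\kappa^i\le1+\lambda$.*

**Theorem 2.** *LexPair is $\delta$-correct. On the event of Theorem 1 it outputs $a_*$, and*
$$\sum_{a:\,\Delta^i(a)>0}N(a)\le\sum_{a:\,\Delta^i(a)>0}\frac{\gamma(a)}{g(a)^2}\quad(i\in[m]),\qquad \tau\le2\sum_{a\ne a_*}\frac{\gamma(a)}{g(a)^2}.$$

**Remark 2.** The first sum counts the pulls of arms that are worse than $a_*$ on objective $i$. This is the count bounded in the proof of Theorem 4 of Xue et al. (2026a), and it improves as in Remark 1. The second bound includes the pulls of $a_*$.

### 4.2 Improved Algorithm: LexWitness

LexPair never returns to a discarded arm, although that arm may be the strongest witness against another. Whether to sample it depends on what the learner pays for. Given weights $w=(w_0,\dots,w_m)\ge0$, define the price of a pull and the total cost by
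$$c(a)=w_0+\sum_{i=1}^mw_i[\Delta^i(a)]_+,\qquad C_w=\sum_ac(a)N(a)=w_0\tau+\sum_{i=1}^mw_iR^i_+(\tau).$$

Let $\mathcal H_a$ be the set of real mean matrices $\nu$ with $\nu(a)-\nu(b)\in\mathcal C$ for all $b$. Thus $\mu\in\mathcal H_{a_*}$. For an allocation $n\in[0,\infty)^K$, set
$$\|\nu\|_n^2=\sum_bn(b)\|\nu(b)\|_p^2,\qquad d_a(n,\mu)=\inf_{\nu\in\mathcal H_a}\|\mu-\nu\|_n .$$
The benchmark is
$$V_w=\inf_{n\in\mathcal N}\langle c,n\rangle,\qquad \mathcal N=\{n:\ d_a(n,\mu)^2\ge2\ \text{ for all }a\ne a_*\}.\tag{2}$$
We write $T_*$ for $V_w$ when $w=(1,0,\dots,0)$. We write $R^i_*$ for $V_w$ when $w_i=1$ is the only nonzero weight.

**Proposition 2.** *In model $p=\infty$,*
$$d_a(n,\mu)^2=\min_{x\ge0}\Big\{n(a)x^2+\sum_{b\ne a}n(b)\,[g(b,a)-x]_+^2\Big\}.\tag{3}$$
*In both models, every $n\in\mathcal N$ has $n(a)\ge2/(qG(a)^2)$ for $a\neq a_*$, and*
$$\frac2q\sum_{a\ne a_*}\frac{c(a)}{G(a)^2}\ \le\ V_w\ \le\ 4\sum_{a\ne a_*}\ \min_{b:\,g(b,a)>0}\frac{c(a)+c(b)}{g(b,a)^2}.\tag{4}$$
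*In particular, $\frac2q\sum_{a\ne a_*}G(a)^{-2}\le T_*\le8\sum_{a\ne a_*}G(a)^{-2}$.*

For $p=\infty$, program (2) is therefore convex in $K$ variables, and each constraint is evaluated by a one-dimensional convex minimization. For $p=2$ we make no claim of computational efficiency.

LexWitness takes an accuracy $\eta\in(0,1/10]$ and weights with $w_0>0$ and $\sum_{i=0}^mw_i\le1$. It uses the parameters
$$\varepsilon_k=2^{-k},\qquad \zeta_k=w_08^{-k},\qquad u_k=\lceil2\varepsilon_k^{-2}\log(2Km/\zeta_k)\rceil,$$
$$D=\frac{Kq}2\log\Big(1+\frac1\eta\Big)+K\log m,\qquad \ell_k=D+\log\frac1{\zeta_k},\qquad M_k=\Big(\frac{1+\eta}{1-\eta}\Big)^2\Big(L+\frac{2\ell_k}\eta\Big).$$

> **Algorithm 2: LexWitness.** Input: $\delta,\lambda,p,\eta,w$. For stages $k=1,2,\dots$:
> 1. *Explore.* Pull every arm $u_k$ times. Let $\hat\mu$ be the means of these samples.
> 2. *Plan.* Let $\hat a$ minimize $\max_b\phi(\hat\mu(b)-\hat\mu(a))$ over $a$. Set $\hat c(b)=w_0+\sum_iw_i[\hat\mu^i(\hat a)-\hat\mu^i(b)]_+$. Let $\hat n$ minimize $\langle\hat c,n\rangle$ subject to $d_a(n,\hat\mu)^2\ge2$ for all $a\ne\hat a$. Let $\hat V$ be the minimum, or $\infty$ if the program is infeasible.
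> 3. *Check.* Go to the next stage unless $2\varepsilon_k\le\eta w_0$ and $q\varepsilon_k^2\hat V\le\eta^2w_0$.
> 4. *Verify.* Pull every arm $b$ a further $N_k(b)=\lfloor M_k\hat n(b)\rfloor+1$ times. Let $\bar\mu$ be the means of these new samples. Output $\hat a$ if $d_a(N_k,\bar\mu)^2>2(1+\eta)(L+\ell_k)$ for all $a\ne\hat a$.

The exploration step does not depend on $\delta$. The check ensures that verification starts only when the plan is accurate.

**Theorem 3.** *In either noise model, LexWitness is $\delta$-correct. With $S=2qV_w/w_0+4/w_0^2$, it satisfies*
$$\mathbb E\,C_w\le(1+15\eta)\,V_w\log\frac1\delta+O\Big(\frac{KS}{\eta^2}\log\frac{KmS}\eta\Big),$$
*where the hidden constant is absolute.*

**Remark 3.** For $w=(1,0,\dots,0)$ we have $S\le4qT_*$, which gives the entry in Table 1. For any $w$, choosing $b=a_*$ in (4) gives $V_w\le8\sum_{a\ne a_*} c(a)/g(a)^2$. The leading term is thus never of larger order than the bounds of LexPair or LexElim-In.

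**Corollary 2.** *For every $w\ge0$, including $w_0=0$, the inputs of LexWitness can be chosen from $w$ and $\delta$ alone so that $\limsup_{\delta\to0}\mathbb EC_w/L\le V_w$ on every instance.*

**Cross-arm acceleration.** Take $m=3$, $\lambda\ge1$, $s\gg\lambda\epsilon$, and three arms with gap vectors
$$\Delta(1)=0,\qquad\Delta(2)=(\epsilon,\,-\lambda\epsilon,\,\lambda^2\epsilon),\qquad\Delta(3)=\big(s+\epsilon,\ s-\lambda\epsilon,\ -\lambda(s+\epsilon)\big).$$
Arm 2 is hard to separate from arm 1, since $g(2)=\tilde\Delta(2)=\epsilon$. Arm 3 is plainly suboptimal. However, it trails arm 2 by $s$ on the first two objectives and leads by $\lambda s+\lambda(1+\lambda)\epsilon$ on the third. If arm 2 were optimal, that lead could be at most $\lambda s$. Hence $g(3,2)=\lambda\epsilon$, and sampling arm 3 saves a factor of order $\lambda^2$. Appendix E extends the saving to $\lambda^{2(m-2)}$.

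## 5 Lower Bounds

Let $\mathrm{kl}$ denote binary relative entropy, and let $\mathrm{kl}_\delta=\mathrm{kl}(1-\delta,\delta)$. Then $\mathrm{kl}_\delta/L\to1$ as $\delta\to0$.

**Theorem 4.** *Let $\delta<1/2$. Let the noise be $\mathrm N(0,I_m)$ if $p=2$, and $\xi\mathbf 1$ with $\xi\sim\mathrm N(0,1)$ if $p=\infty$. On every instance, every $\delta$-correct algorithm satisfies*
$$\mathbb E\,C_w\ge V_w\,\mathrm{kl}_\delta\quad\text{for all }w\ge0,\qquad\mathbb E\,N(a)\ge\frac{2\,\mathrm{kl}_\delta}{q\,G(a)^2}\quad\text{for all }a\ne a_*.$$
*The expectations may be replaced by any deterministic upper bounds that hold, jointly with a correct output, with probability at least $1-\delta$.*

**Remark 4.** Together with Corollary 2, this shows that $V_w$ is the exact optimal constant against the worst noise in each model.

If all suboptimal arms share one gap vector, then $G(a)=g(a)$. So any bound on $N(a)$ that depends on the means only through $\Delta(a)$ is at least $2\,\mathrm{kl}_\delta/(q\,g(a)^2)$. Theorem 1 matches this up to $O(q)$ as $\delta\to0$.

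Theorem 4 uses correctness for real means, as is customary for Gaussian lower bounds. If $\mu$ has entries in $(1/3,2/3)$, the bound on $N(a)$ needs correctness only for means in $[0,1]$. The lower bounds below use only means in $[0,1]$, and their noise $\mathrm N(0,I_m)$ belongs to both models.

**Theorem 5.**

1. *Let $\bar\gamma=\max_{a\ne a_*}\gamma(a)$ and $\varrho=\max_{a\ne a_*}G(a)/g(a)$. On the event of Theorem 1, LexPair satisfies $C_w\le q\,\bar\gamma\,\varrho^2\,V_w$ for all $w\ge0$ simultaneously.*
2. *Let $m\ge3$, $\lambda\ge1$ and $B>0$. There is a three-armed instance with noise $\mathrm N(0,I_m)$ on which every $\delta$-correct algorithm with $\delta<1/2$ satisfies*
$$\mathbb E\,\tau\ge\frac{\lambda^{2(m-2)}}{16}\,T_*\,\mathrm{kl}_\delta\qquad\text{or}\qquad\mathbb E\,R^1(\tau)\ge B\,R^1_*\,\mathrm{kl}_\delta .$$
*The expectations may be replaced by high-probability bounds as in Theorem 4.*

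**Remark 5.** We have $\bar\gamma/L\to64$ as $\delta\to0$. For $m\le2$, Proposition 1 gives $\varrho=1$, so LexPair is within a constant factor of every optimum at once.

For $m\ge3$ and $\lambda\ge2$, it gives $\varrho^2\le16\lambda^{2(m-2)}$. Part 2 shows that an algorithm whose regret is within *any* fixed factor of optimal must lose a factor of this order in sample complexity. The best simultaneous factor for high-probability guarantees is therefore $\Theta(\lambda^{2(m-2)})$, up to the factor $q$.

The last result explains why $G$ cannot simply replace $g$ in Theorem 2: a witness must first be found.

**Theorem 6.** *Let $m\ge3$, $\lambda\ge1$, $K\ge3$ and $\delta\le1/8$. For every $\delta$-correct algorithm there is an instance with noise $\mathrm N(0,I_m)$ on which, with probability at least $1/2$,*
$$\tau>\frac{T_*}{576}\,\min\{K-2,\ \lambda^{2(m-2)}\}.$$

**Remark 6.** At constant confidence, LexWitness uses $\widetilde O(KqT_*)$ samples. For $\lambda\ge2$, LexPair uses $\widetilde O(q\lambda^{2(m-2)}T_*)$ samples. Alternating between them, each run at level $\delta/2$, achieves the smaller bound. Theorem 6 shows that this is optimal in the worst case, up to $q$ and logarithmic factors.

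## 6 Conclusion and Future Work

For lexicographic bandits with a known trade-off parameter, the gap $g$ gives the best arm-by-arm guarantee, and the gap $G$ gives the order of the characteristic time. Program (2) gives the exact leading constant for every mixture of samples and regrets. With three or more objectives, the fastest identification may rely on arms that a low-regret learner must avoid.

Two questions remain. At moderate confidence our bounds match in the worst case, but we do not claim that they match on every instance. We also do not know whether program (2) can be solved efficiently for independent coordinates.

---

# Appendix

Lemmas 1 and 2 and Propositions 1 and 2 are proved in Appendix G. Their proofs do not use any theorem.

## A Proof of Theorems 1 and 2

Attach an i.i.d. reward sequence to each arm. Let $\mathcal E$ be the event that, for all $k,a,i$, the average of the first $n_k$ rewards of arm $a$ on objective $i$ is within $\varepsilon_k$ of $\mu^i(a)$. By the sub-Gaussian tail bound,
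$$\mathbb P(\mathcal E^c)\le\sum_{k\ge1}2Km\,e^{-n_k\varepsilon_k^2/2}\le\sum_{k\ge1}\frac{\delta}{2k^2}<\delta .$$
On $\mathcal E$, Lemma 1 gives, for all arms $a,b$ active in phase $k$,
$$\big|\phi(\hat\mu(b)-\hat\mu(a))-g(b,a)\big|\le2\varepsilon_k .$$
Since $g(b,a_*)\le0$ for every $b$, the arm $a_*$ is never removed.

Fix $a\neq a_*$, and let $k(a)$ be the first phase with $4\varepsilon_k<g(a)$. If $a$ is still active in that phase, then
$$\phi(\hat\mu(a_*)-\hat\mu(a))\ge g(a)-2\varepsilon_k>2\varepsilon_k,$$
and $a$ is removed. So the algorithm outputs $a_*$ on $\mathcal E$, which proves $\delta$-correctness.

For means in $[0,1]$, Proposition 1 gives $g(a)\le1$, so $k(a)>1$. Minimality of $k(a)$ gives $2^{k(a)}\le32/g(a)^2$. Therefore
$$N(a)\le n_{k(a)}\le\frac{64}{g(a)^2}\log\frac{4Km\,k(a)^2}{\delta}+1\le\frac{\gamma(a)}{g(a)^2},$$
where the last step uses $64\log(5/4)\ge1$.

Only $a_*$ is played after time $\tau$. Multiplying by $[\Delta^i(a)]_+$ and summing proves Theorem 1. Finally,
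$$N(a_*)\le\max_{a\ne a_*}n_{k(a)}\le\sum_{a\ne a_*}\frac{\gamma(a)}{g(a)^2},\tag{5}$$
which completes the proof of Theorem 2. ∎

## B Proof of Corollary 1

Let $N_t(a)$ count the pulls of $a$ in the first $t$ rounds, and let $\theta=\sqrt{K\gamma_t/t}$. If $g(a)>\theta$, then $g(a)^{-2}\le t$. Hence $\gamma(a)\le\gamma_t$ and $g(a)N_t(a)\le\gamma_t/\theta$. Splitting the arms at $\theta$ gives
$$R^i_+(t)\le\kappa^i\sum_{a\ne a_*}g(a)N_t(a)\le\kappa^i\Big(\theta t+\frac{K\gamma_t}\theta\Big)=2\kappa^i\sqrt{Kt\gamma_t}.$$
The bounds on $\kappa^i$ follow from parts 1 and 2 of Proposition 1. ∎

## C Proof of Theorem 3 and Corollary 2

We begin with a deviation bound for the verification step.

**Lemma 2.** *Fix integers $N(b)\ge1$, and let $\bar\mu(b)$ average $N(b)$ fresh samples of arm $b$. For every $x\ge0$,*
$$\mathbb P\big(\|\bar\mu-\mu\|_N^2\ge2(1+\eta)(D+x)\big)\le e^{-x}.$$

Write $V=V_w$. The function $d_a(n,\mu)$ is nondecreasing in $n$, satisfies $d_a(\alpha n,\mu)=\sqrt\alpha\,d_a(n,\mu)$, and is $1$-Lipschitz in $\mu$ for the seminorm $\|\cdot\|_n$. As an infimum of linear functions, $d_a(\cdot,\mu)^2$ is upper semicontinuous. All prices are at least $w_0>0$, so the programs attain their minima whenever they are feasible. Let $n^*$ attain (2). Then
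$$\|n^*\|_1\le V/w_0,\qquad\|\hat n\|_1\le\hat V/w_0,\qquad V\ge\frac{2w_0}{q\,G(a)^2}\quad(a\ne a_*),\tag{6}$$
where the last inequality comes from (4).

Call stage $k$ *good* if both of the following hold:

- every entry of $\hat\mu-\mu$ is at most $\varepsilon_k$ in absolute value;
- if verification is run, then $\|\bar\mu-\mu\|_{N_k}^2<2(1+\eta)\ell_k$.

Given the past, a stage fails to be good with probability at most $2\zeta_k$, by the choice of $u_k$ and Lemma 2. Let $k_*$ be the least $k\ge1$ with $4^k\ge S/\eta^2$.

**Lemma 3.** *Suppose that stage $k$ is good.*

1. *If verification is run, the algorithm stops and outputs $a_*$, and $\langle c,\hat n\rangle\le\frac{1+\eta}{(1-\eta)^3}V$.*
2. *If $k\ge k_*$, verification is run.*

**Proof.** In a good stage, $\|\hat\mu-\mu\|_n^2\le q\varepsilon_k^2\|n\|_1$. Hence, for every arm $a$,
$$q\varepsilon_k^2\|n\|_1\le\eta^2\quad\Longrightarrow\quad|d_a(n,\hat\mu)-d_a(n,\mu)|\le\eta .\tag{7}$$
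If $\hat a=a_*$ and $2\varepsilon_k\le\eta w_0$, then
$$|\hat c(b)-c(b)|\le2\varepsilon_k\le\eta\,c(b)\quad\text{for all }b.\tag{8}$$
Suppose that in addition $q\varepsilon_k^2V\le\eta^2w_0$. Then (6) and (7) give $d_a(n^*,\hat\mu)\ge\sqrt2(1-\eta)$ for all $a\ne a_*$. So $n^*/(1-\eta)^2$ is feasible in the planning step, and by (8),
$$\hat V\le\frac{1+\eta}{(1-\eta)^2}V.\tag{9}$$

*Part 1.* The check and (6) show that (7) applies to $\hat n$. If $\hat a\ne a_*$, feasibility of $\hat n$ would give
$$\sqrt2\le d_{a_*}(\hat n,\hat\mu)\le d_{a_*}(\hat n,\mu)+\eta=\eta,$$
which is false. So $\hat a=a_*$.

Let $r^2=2(1+\eta)(L+\ell_k)$ and $z^2=2(1+\eta)\ell_k$. For $a\ne a_*$, (7) and $N_k\ge M_k\hat n$ give
$$d_a(N_k,\mu)^2\ge2(1-\eta)^2M_k=2(1+\eta)^2\Big(L+\frac{2\ell_k}{\eta}\Big)\ge(1+\eta)r^2+\Big(1+\frac1\eta\Big)z^2\ge(r+z)^2 .$$
Since $\|\bar\mu-\mu\|_{N_k}<z$, we get $d_a(N_k,\bar\mu)>r$, and the algorithm stops.

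If $\hat V\le V$, then (9) is trivial. Otherwise the check implies $q\varepsilon_k^2V\le\eta^2w_0$, and (9) holds by the argument above. By (8), $\langle c,\hat n\rangle\le\hat V/(1-\eta)$, which proves the cost bound.

*Part 2.* For $k\ge k_*$ we have $2\varepsilon_k\le\eta w_0$ and $q\varepsilon_k^2V\le\eta^2w_0/2$. With (6), the latter gives $4\varepsilon_k\le2\eta\,G(a)<G(a)$ for every $a\ne a_*$. The score minimized in step 2 is thus at most $2\varepsilon_k$ for $a_*$, and at least $G(a)-2\varepsilon_k>2\varepsilon_k$ for any other arm $a$. So $\hat a=a_*$. Now (9) gives $\hat V\le2V$, and the check passes. ∎

**Correctness.** Suppose that stage $k$ outputs $\hat a\ne a_*$. Since $\mu\in\mathcal H_{a_*}$,
$$\|\bar\mu-\mu\|_{N_k}^2\ge d_{a_*}(N_k,\bar\mu)^2>2(1+\eta)(L+\ell_k).$$
By Lemma 2, applied conditionally on the past, this has probability at most $\delta\zeta_k$. These probabilities sum to less than $\delta$.

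By Lemma 3, a stage $k>k_*$ is reached only if stage $k-1$ was not good. This has probability at most $2\zeta_{k-1}=16\zeta_k$, so the algorithm stops almost surely. Nothing so far used bounded means, so LexWitness is $\delta$-correct.

**Cost.** Now let the means lie in $[0,1]$. Then every pull costs at most $1$, and (6) gives $V\ge2w_0/q$. By the check and (6), a verification in stage $k$ uses at most $M_k\eta^24^k/q+K$ pulls. We split the expected cost into three parts.

- Exploration in stages $k\le k_*$ costs at most $A_1=K\sum_{k\le k_*}u_k$.
- At most one good stage $k\le k_*$ runs a verification. By Lemma 3 it costs at most $A_2=M_{k_*}\frac{1+\eta}{(1-\eta)^3}V+K$.
- All other pulls belong to a stage that is not good or to a stage beyond $k_*$. Their expected cost is at most $A_3=\sum_{k\ge1}16\zeta_k\,(Ku_k+M_k\eta^24^k/q+K)$.

The coefficient of $L$ in $A_2$ is $(1+\eta)^3(1-\eta)^{-5}V$. Since $\big(\frac{1+\eta}{1-\eta}\big)^2\le\frac32$, its coefficient in $A_3$ is at most $24\eta^2w_0/q\le12\eta^2V$. The function $(1+\eta)^3(1-\eta)^{-5}+12\eta^2$ is convex, equals $1$ at $\eta=0$, and is below $2.5$ at $\eta=1/10$. It is therefore at most $1+15\eta$.

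For the remaining terms, put $\Gamma=\log(KmS/\eta)$. We have $4^{k_*}\le4S/\eta^2$, $1/w_0\le S$ and $qV\le S$. Hence $\log(1/\zeta_{k_*})=O(\Gamma)$ and $\ell_{k_*}=O(Kq\Gamma)$. It follows that:

- $A_1=O(KS\Gamma/\eta^2)$;
- the rest of $A_2$ is $O(KS\Gamma/\eta)$;
- the rest of $A_3$ is $O\big(\sum_k2^{-k}K(\Gamma+k)\big)=O(K\Gamma)$.

This proves Theorem 3. ∎

**Proof of Corollary 2.** Both $C_w$ and $V_w$ are homogeneous in $w$, so assume $\sum_iw_i\le1/2$. Run LexWitness with $\eta=\min\{1/10,L^{-1/5}\}$ and with the weights $w'$ obtained by adding $\eta$ to $w_0$. Then $C_w\le C_{w'}$.

For each fixed $n\in\mathcal N$ we have $V_{w'}\le\langle c,n\rangle+\eta\|n\|_1$, so $V_{w'}\to V_w$ as $\delta\to0$. On a fixed instance $S=O(\eta^{-2})$. The remainder in Theorem 3 is thus $O(L^{4/5}\log L)=o(L)$. ∎

## D Proof of Theorem 4

We use Lemma 1 of Kaufmann et al. (2016). Let $\mu$ and $\nu$ be two bandit models whose corresponding arm distributions are mutually absolutely continuous, with divergences $\mathrm{KL}_b$ from $\mu$ to $\nu$. For a bounded stopping time $\sigma$ and an event $E$ determined by time $\sigma$,
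$$\sum_b\mathbb E_\mu[N_\sigma(b)]\,\mathrm{KL}_b\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\nu(E)\big).\tag{10}$$
This follows from the chain rule and data processing, and so applies to vector rewards.

Let $E_t$ be the event that the algorithm outputs $a_*$ by time $t$. Put $\alpha_t=\mathbb P_\mu(E_t)$ and $n_t(b)=\mathbb E_\mu N_{\tau\wedge t}(b)$. Then $\lim_t\alpha_t\ge1-\delta$, so $\alpha_t>\delta$ for large $t$. If $\nu$ is an instance with a different optimal arm, then $\mathbb P_\nu(E_t)\le\delta$. For large $t$, (10) therefore gives
$$\sum_bn_t(b)\,\mathrm{KL}_b\ge\mathrm{kl}(\alpha_t,\delta).\tag{11}$$

Fix $a\ne a_*$ and $\nu\in\mathcal H_a$. Adding $\beta\mathbf 1$ to $\nu(a)$, with $\beta>0$, produces an instance whose unique optimal arm is $a$. Letting $\beta\to0$ extends (11) to $\nu$ in the following two cases.

- For $p=2$, we have $\mathrm{KL}_b=\|\mu(b)-\nu(b)\|_2^2/2$ for every $\nu$.
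- For $p=\infty$, we have $\mathrm{KL}_b=\|\mu(b)-\nu(b)\|_\infty^2/2$ whenever $\nu(b)-\mu(b)$ is a multiple of $\mathbf 1$. The proof of (3) shows that such $\nu$ attain $d_a$.

In both models, then, $n_t/\mathrm{kl}(\alpha_t,\delta)\in\mathcal N$. By (2) and Proposition 2,
$$\mathbb E\,C_w\ge\langle c,n_t\rangle\ge V_w\,\mathrm{kl}(\alpha_t,\delta),\qquad\mathbb E\,N(a)\ge n_t(a)\ge\frac{2\,\mathrm{kl}(\alpha_t,\delta)}{q\,G(a)^2}.$$
Letting $t\to\infty$ proves the bounds in expectation. The second bound needs only the alternatives that raise $\mu(a)$ by $(G(a)+\beta)\mathbf 1$. For small $\beta$, these lie in $[0,1]$ when $\mu$ has entries in $(1/3,2/3)$.

For the high-probability version, abort the run, without output, just before any pull that would exceed one of the given bounds. Here costs are computed from the gaps of $\mu$. They never decrease during a run, so the aborted algorithm still outputs $a_*$ with probability at least $1-\delta$ under $\mu$. Under each $\nu$, it does so with probability at most $\delta$. These are the only properties used in (11), and the expected costs of the aborted algorithm are at most the given bounds. ∎

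## E Proof of Theorem 5

**Part 1.** By Theorem 1, (5), $c(a_*)=w_0\le c(a)$ and (4),
$$C_w\le2\bar\gamma\sum_{a\ne a_*}\frac{c(a)}{g(a)^2}\le2\bar\gamma\varrho^2\sum_{a\ne a_*}\frac{c(a)}{G(a)^2}\le q\,\bar\gamma\varrho^2V_w .$$

**The hard instances.** We build a family that also serves for Theorem 6. Let $m,K\ge3$ and $\lambda\ge1$. Put
$$\rho=\lambda^{m-2},\qquad s=\frac1{8\lambda},\qquad0<\epsilon\le\frac{s}{\rho\sqrt K}.$$
For $j<m$, let $x^j=\epsilon(-\lambda)^{j-1}$. Let $P=\max_{j<m}x^j$ and $Q=-\min_{j<m}x^j$. Then $\{P,Q\}=\{\epsilon\lambda^{m-2},\epsilon\lambda^{m-3}\}$, so
$$\lambda(P+Q)=(1+\lambda)\rho\epsilon.\tag{12}$$
Define
$$x^m=\lambda Q,\qquad y=\big(x^1+s,\dots,x^{m-1}+s,\,-\lambda(P+s)\big),\qquad z=y+2\rho\epsilon\,e_1 .$$
We use three kinds of mean matrices.

- In $\mu_0$, arm 1 has mean $\frac12\mathbf 1$, arm 2 has mean $\frac12\mathbf 1-x$, and every other arm has mean $\frac12\mathbf 1-z$.
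- For $b\ge3$, the matrix $\mu_b$ equals $\mu_0$ except that arm $b$ has mean $\frac12\mathbf 1-y$.
- The matrix $\nu$ equals $\mu_0$ except that $\epsilon e_1$ is added to the mean of arm 2.

Since $\epsilon\le\rho\epsilon\le s\le\lambda s=1/8$, all coordinates of $x,y,z$ are at most $1/2$ in absolute value. So all these means lie in $[0,1]$.

**Lemma 4.** *The matrices $\mu_0$ and $\mu_b$ are instances with optimal arm 1, and $\nu$ is an instance with optimal arm 2. On $\mu_b$, we have $g(2)=\epsilon$, $g(b,2)=\rho\epsilon$ and $T_*\le16/(\rho\epsilon)^2$.*

**Proof.** We have $x^1>0$, $x^m>0$, and $x^i=-\lambda x^{i-1}$ for $2\le i<m$. So $x\in\mathcal C$. By Lemma 1, $\mathcal C$ is closed under increasing coordinates. Hence $x+s\mathbf 1\in\mathcal C$, which shows that $y$ meets the first $m-1$ constraints. It meets the last one with equality. So $y,z\in\mathcal C$, and arm 1 is the unique optimal arm of $\mu_0$ and $\mu_b$.

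Let $v=\nu(2)-\nu(1)=\epsilon e_1-x$. Then $v^1=0$, $v^2=\lambda\epsilon>0$, and $v^i=-\lambda v^{i-1}$ for $3\le i<m$. Also $v^m=-\lambda Q=-\lambda\max_{j<m}v^j$. So $v\in\mathcal C\setminus\{0\}$.

For $b\ge3$, (12) gives
$$\nu(2)-\nu(b)=\big(s+2\rho\epsilon+\epsilon,\ s,\dots,s,\ -\lambda s-(1+\lambda)\rho\epsilon\big).$$
This vector lies in $\mathcal C\setminus\{0\}$ because $1+\lambda\le2\lambda$. Hence $\nu$ is an instance with optimal arm 2.

Since $v\in\mathcal C$, we have $\phi(x-\epsilon e_1)\le0$, and so $\phi(x)\le\epsilon$. Also $\phi(x)\ge x^1=\epsilon$. Thus $g(2)=\epsilon$. On $\mu_b$,
$$\mu_b(b)-\mu_b(2)=x-y=\big(-s,\dots,-s,\ \lambda s+(1+\lambda)\rho\epsilon\big),$$
so $g(b,2)=\rho\epsilon$. Every arm $a\ge3$ has $G(a)\ge\Delta^1(a)\ge s$. Proposition 2 now gives
$$T_*\le\frac8{(\rho\epsilon)^2}+\frac{8(K-2)}{s^2}\le\frac{16}{(\rho\epsilon)^2}.\qquad∎$$

**Part 2.** Take $K=3$, the instance $\mu_3$, and $\epsilon$ small enough that also $\epsilon\le s/(32\rho^2B)$. Choosing $b=a_*$ in (4) and using $g(a)\ge\Delta^1(a)$ gives
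$$R^1_*\le\frac4\epsilon+\frac4s\le\frac8\epsilon .$$
The instance $\nu$ differs from $\mu_3$ only on the first objective, by $\epsilon$ on arm 2 and by $2\rho\epsilon$ on arm 3. Letting $t\to\infty$ in (11) yields
$$\frac{\epsilon^2}2\,\mathbb EN(2)+2\rho^2\epsilon^2\,\mathbb EN(3)\ge\mathrm{kl}_\delta .$$
One of the two terms is at least $\mathrm{kl}_\delta/2$. If it is the first, then
$$\mathbb E\tau\ge\frac{\mathrm{kl}_\delta}{\epsilon^2}\ge\frac{\rho^2}{16}\,T_*\,\mathrm{kl}_\delta .$$
If it is the second, then
$$\mathbb ER^1(\tau)\ge s\,\mathbb EN(3)\ge\frac{s\,\mathrm{kl}_\delta}{4\rho^2\epsilon^2}\ge B\,R^1_*\,\mathrm{kl}_\delta .$$
The high-probability version follows by aborting the run as in Appendix D. ∎

## F Proof of Theorem 6

Use the family of Appendix E. Let
$$t=\frac{\min\{K-2,\rho^2\}}{36(\rho\epsilon)^2},\qquad\sigma=\min\{\tau,\lfloor t\rfloor\},$$
and let $E$ be the event that the algorithm outputs arm 1 by time $t$. Then $\mathbb P_\nu(E)\le\delta$. Some arm $b\ge3$ satisfies $\mathbb E_{\mu_0}N_\sigma(b)\le t/(K-2)$.

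We apply (10) twice, together with Pinsker's inequality $\mathrm{kl}(u,v)\ge2(u-v)^2$.

- For the pair $(\mu_0,\nu)$, the left side of (10) is at most $t\epsilon^2/2\le1/72$. So $\mathbb P_{\mu_0}(E)\le\delta+1/12$.
- For the pair $(\mu_0,\mu_b)$, it is at most $2\rho^2\epsilon^2t/(K-2)\le1/18$. So $\mathbb P_{\mu_b}(E)\le\mathbb P_{\mu_0}(E)+1/6$.

On $\mu_b$, a wrong output has probability at most $\delta$. Therefore
$$\mathbb P_{\mu_b}(\tau\le t)\le\frac14+2\delta\le\frac12 .$$
By Lemma 4, $t\ge T_*\min\{K-2,\rho^2\}/576$ on $\mu_b$. ∎

## G Proof of Technical Lemmas

**Proof of Lemma 1.** Each term in the definition of $\phi$ is nondecreasing in $x$ and grows by $s$ when $s\mathbf 1$ is added. Their maximum has the same two properties. The Lipschitz bound follows from $x\le y+\|x-y\|_\infty\mathbf 1$. Finally, $-x\in\mathcal C$ says that $x^1\le0$ and $x^i+\lambda\min_{j<i}x^j\le0$ for all $i\ge2$. This is exactly $\phi(x)\le0$. ∎

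**Proof of Proposition 1.** Write $x=\Delta(a)$ and $g=g(a)=\phi(x)\ge x^1\geq0$. The first nonzero coordinate of $x$ is positive, so $\tilde\Delta(a)>0$. By the definition of $\phi$,
$$x^i\le(1+\lambda)g-\lambda\min_{j<i}x^j\qquad(i\ge2).\tag{13}$$
If $x$ has no negative coordinate, this proves part 2.

Let $P_i=\max_{j\le i}x^j$ and $P_0=\Lambda^0=0$. We show by induction that $P_i\le\Lambda^ig$. This is clear for $i\le1$. For $i\ge2$, the inclusion $x\in\mathcal C$ gives $\min_{j<i}x^j\ge-\lambda P_{i-2}$. By (13),
$$x^i\le(1+\lambda)g+\lambda^2\Lambda^{i-2}g=\Lambda^ig .$$
Together with $P_{i-1}\le\Lambda^{i-1}g\le\Lambda^ig$, this completes the induction. Hence $\tilde\Delta(a)\le g(a)$. The inequality $g(a)\le G(a)$ holds by definition.

Now fix any arm $b$ and let $y=\Delta(b)\in\mathcal C$, so that $g(b,a)=\phi(x-y)$. The first term of $\phi(x-y)$ is $x^1-y^1\le x^1$. For $i\ge2$, let $j_0$ maximize $y^j$ over $j<i$. Then $-y^i\le\lambda y^{j_0}$, and
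$$x^i-y^i+\lambda\min_{j<i}(x^j-y^j)\le x^i+\lambda y^{j_0}+\lambda(x^{j_0}-y^{j_0})\le x^i+\lambda P_{i-1}.$$
Therefore
$$G(a)\le\max\Big\{x^1,\ \max_{i\ge2}\frac{x^i+\lambda P_{i-1}}{1+\lambda}\Big\}.\tag{14}$$
The right side is at most $\max_ix^i$, which completes part 1. It equals $\phi(x)$ if $m\le2$ or $\lambda=0$.

For $m\ge2$, we have $x^i+\lambda P_{i-1}\le(\Lambda^i+\lambda\Lambda^{i-1})g\le2\Lambda^mg$. So (14) gives $G(a)\le2\Lambda^mg/(1+\lambda)$. For $\lambda\ge2$, we have $\Lambda^m\le2\lambda^{m-1}$, which gives the last claim. ∎

**Proof of Proposition 2.** Let $\nu\in\mathcal H_a$. By Lemma 1, $\phi(\nu(b)-\nu(a))\le0$, and hence
$$\|\nu(a)-\mu(a)\|_\infty+\|\nu(b)-\mu(b)\|_\infty\ge g(b,a)\qquad(b\ne a).\tag{15}$$
Taking $x=\|\nu(a)-\mu(a)\|_\infty$ shows that the left side of (3) is at least the right side. Conversely, for $x\ge0$, set
$$\nu(a)=\mu(a)+x\mathbf 1,\qquad\nu(b)=\mu(b)-[g(b,a)-x]_+\mathbf 1\quad(b\ne a).$$
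By Lemma 1 this $\nu$ lies in $\mathcal H_a$, which proves (3).

The choice $x=G(a)$ moves only arm $a$. In both models it gives $d_a(n,\mu)^2\le q\,n(a)G(a)^2$. This proves the bound on $n(a)$ and the first inequality in (4).

For the second inequality, choose a witness $b(a)$ against each $a\ne a_*$. One exists because $g(a)>0$. Starting from $n=0$, add $4/g(b(a),a)^2$ to both $n(a)$ and $n(b(a))$, for each such $a$. By (15), $\|\cdot\|_p\ge\|\cdot\|_\infty$ and $u^2+v^2\ge(u+v)^2/2$, every $\nu\in\mathcal H_a$ has $\|\mu-\nu\|_n^2\ge2$. So $n\in\mathcal N$. For the best choice of witnesses, $\langle c,n\rangle$ is the right side of (4). ∎

**Proof of Lemma 2.** The variables $X_{b,i}=\sqrt{N(b)}\,(\bar\mu^i(b)-\mu^i(b))$ are $1$-sub-Gaussian and independent across arms. Let $\beta=1/(1+\eta)$, and let $W$ be an independent standard Gaussian. Then
$$\mathbb E\,e^{\beta X_{b,i}^2/2}=\mathbb E\,e^{\sqrt\beta\,X_{b,i}W}\le\mathbb E\,e^{\beta W^2/2}=(1+1/\eta)^{1/2}.$$
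Put $Z^2=\|\bar\mu-\mu\|_N^2$.

- For $p=2$, all the $X_{b,i}$ are independent, so $\mathbb Ee^{\beta Z^2/2}\le(1+1/\eta)^{Km/2}$.
- For $p=\infty$, bounding the maximum over $i$ of $e^{\beta X_{b,i}^2/2}$ by the sum gives $\mathbb Ee^{\beta Z^2/2}\le m^K(1+1/\eta)^{K/2}$.

In both cases $\mathbb Ee^{\beta Z^2/2}\le e^D$, and Markov's inequality finishes the proof. ∎
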